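# Small ball inequalities for suprema of empirical processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the far left tail of the supremum of the absolute value of an empirical process of independent random variables. The main tool is a form of Esseen's inequality in which no dimension appears. For a class bounded by $b$, with expected supremum $m$ and maximal variance $\sigma^2$, we prove that the supremum is at most $r$ with probability at most $(C(r+db)/m)^{cd}$, where $d=m^2/\sigma^2$. Up to constants, this extends the Gaussian inequality of Latała and Oleszkiewicz and is optimal. It holds for arbitrary classes if $m$ and $\sigma$ are computed after truncation. For a square integrable envelope, in a range given by a Lindeberg condition, we determine the concentration function of the process up to universal constants in the radius and the exponent. We also extend to all norms, with an unspecified constant in the exponent, the small ball inequality of Rudelson and Vershynin for vectors with independent coordinates.

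## 1 Introduction and notations

Let $X_1,\dots,X_n$ be independent random variables with values in a measurable space $\mathcal X$, and let $\mathscr F$ be a countable class of real measurable functions on $\mathcal X$. When the expectations exist, put

$$S(f):=\sum_{k=1}^n\big(f(X_k)-\mathbb E f(X_k)\big),\qquad Z:=\sup_{f\in\mathscr F}|S(f)|,\qquad \sigma^2:=\sup_{f\in\mathscr F}\operatorname{Var}S(f).$$

Klein and Rio [10] bounded $\mathbb P(Z\le \mathbb EZ-x)$ for bounded classes. Marchina [16, 17] did so for unbounded classes and identically distributed variables. These inequalities are designed for deviations near the mean. Even for $x=\mathbb EZ$, none of them goes below $\exp(-C(\mathbb EZ)^2/\sigma^2)$.

Much more is known about the far left tail when $S$ is Gaussian. If $M$ is the median of $Z$, Latała and Oleszkiewicz [13] proved that

$$\mathbb P(Z\le\varepsilon M)\le\tfrac12(2\varepsilon)^{M^2/(4\sigma^2)}\quad\text{for }0<\varepsilon\le1/2. \tag{1.1}$$

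The ratio $M^2/\sigma^2$ is the Dvoretzky dimension; see [9, 19] for refinements. Kuelbs and Li [12] and Li and Linde [14] showed, under regularity assumptions, that metric entropy determines the order of $\log\mathbb P(Z\le r)$. These proofs rely on Gaussian tools, such as the B-theorem [5] and the Cameron–Martin formula.

Outside the Gaussian setting, there are entropy bounds for stable processes [15, 2]. Rudelson and Vershynin [20] obtained an analogue of (1.1) for Euclidean norms of linear images of product measures. Esseen's inequality [6] has been extended to general norms [7], with a factor exponential in the dimension. We know of no earlier dimension-free counterpart of the Gaussian results for general sums of independent random vectors.

We provide such counterparts in three settings.

- **No moment assumption** (Section 2). We prove a dimension-free Esseen inequality, and deduce an entropy bound and an extension of (1.1) in terms of truncated quantities.
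- **Square integrable envelope** (Section 3). Under a Lindeberg condition we obtain upper and lower bounds that match up to constants. The upper bound holds for every centering and the lower bound for the best one. For i.i.d. variables, we also prove the lower bound for $Z$ itself when the summands are symmetric, or when the class is bounded and its convex hull has polynomial uniform entropy.
- **Randomized empirical processes** (Section 4). With independent multipliers, we extend the inequality of [20] to all norms.

All these results concern absolute suprema and radii below a small multiple of the expected supremum. They complement the inequalities of [10, 16] and do not replace them near the mean. Section 5 contains the proofs.

Throughout, $c$ and $C$ are positive universal constants whose values may vary. For a function $a:\mathscr F\to\mathbb R$ and $r\ge0$, set

$$Z_a:=\sup_{f\in\mathscr F}\Big|\sum_{k=1}^nf(X_k)-a(f)\Big|,\qquad \mathcal L(r):=\sup_a\mathbb P(Z_a\le r).$$

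Thus $\mathcal L$ is Lévy's concentration function, and $\mathbb P(Z\le r)\le\mathcal L(r)$. Sums in a separable Banach space are covered by taking for $\mathscr F$ a countable norming set.

We write $\Phi:=\sup_{f\in\mathscr F}|f|$ for the envelope. We denote by $\mathscr C$ the set of finite combinations $\sum c_if_i$ with $f_i\in\mathscr F$ and $\sum|c_i|\le1$. Fixing one representation of each $f\in\mathscr C$ extends $a$ to $\mathscr C$ in such a way that

$$\Big|\sum_{k=1}^nf(X_k)-a(f)\Big|\le Z_a\quad\text{for all }f\in\mathscr C. \tag{1.2}$$

The suprema over convex subsets of $\mathscr C$ used below can be restricted to rational combinations, so they are measurable. A set is *$\delta$-separated* if its elements are at mutual distance at least $\delta$.

## 2 Without moment assumptions

### 2.1 General inequalities

The first result requires neither independence nor integrability.

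**Theorem 2.1.** *Let $W_1,\dots,W_N$ be real random variables and let $a_1,\dots,a_N$ be reals. For any $r\ge0$ and $t>0$,*

$$\mathbb P\Big(\max_j|W_j-a_j|\le r\Big)\le\frac{e^{4\pi tr}}{N^2}\sum_{j,l=1}^N\frac2t\int_{t/2}^t\big|\mathbb Ee^{i\xi(W_j-W_l)}\big|\,d\xi .$$

For $u>0$, define the truncated variance

$$v_u(f):=\sum_{k=1}^n\min_{y\in\mathbb R}\mathbb E\big[(f(X_k)-y)^2\mathbf 1_{|f(X_k)|\le u}\big].$$

**Corollary 2.2.** *Let $u,\delta>0$. Let $f_1,\dots,f_N\in\mathscr C$ satisfy $v_u(f_j-f_l)\ge\delta^2$ for $j\ne l$. Then, for any $r\geq 0$,*

$$\mathcal L(r)\le e^{20r/u}\Big(\frac1N+\Big(1-\frac1N\Big)e^{-\delta^2/(8u^2)}\Big).$$

**Remark 2.3.** If the hypothesis holds with $N\geq2$ and $u=\delta/\sqrt{\log N}$, we get $\mathcal L(c\delta\sqrt{\log N})\le N^{-c}$. This is a Sudakov minoration whose exceptional probability does not depend on the diameter of the class. For Bernoulli processes, the minoration in expectation is due to Talagrand [21].

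Theorem 2.1 also applies to stable processes. If $|\mathbb Ee^{i\xi(W_j-W_l)}|\le e^{-|\delta\xi|^\alpha}$ for $j\ne l$, the choice $t=2(\log N)^{1/\alpha}/\delta$ bounds the probability by $2N^{-1/2}$ at radius $\delta(\log N)^{1-1/\alpha}/(16\pi)$. Compare [15, 2].

### 2.2 An inequality of Latała–Oleszkiewicz type

Fix $b>0$ and put $B:=\{\Phi\le b\}$. Let $\mu_k(f):=\mathbb E[f(X_k)\mid X_k\in B]$, with $\mu_k(f):=0$ if $\mathbb P(X_k\in B)=0$. Define

$$S_b(f):=\sum_{k=1}^n\big(f(X_k)-\mu_k(f)\big)\mathbf 1_B(X_k),$$

$$m_b:=\mathbb E\sup_{f\in\mathscr F}|S_b(f)|,\qquad\sigma_b^2:=\sup_{f\in\mathscr F}\operatorname{Var}S_b(f).$$

If $\Phi\le b$, then $S_b=S$, $m_b=\mathbb EZ$ and $\sigma_b=\sigma$.

**Theorem 2.4.** *Let $b>0$ be such that $m_b>0$, and let $0<d\le m_b^2/\sigma_b^2$. For any $r\ge0$,*

$$\mathcal L(r)\le\Big(C\,\frac{r+db}{m_b}\Big)^{cd}.$$

The observations outside $B$ produce no error term, however heavy their tails. The next example shows that the exponent and the term $db$ are both of the right order.

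**Example 2.5.** Let $n=d\lambda$, with $d$ an integer and $\lambda$ even. Let $X_k=\varepsilon_ke_{i(k)}$, where the $\varepsilon_k$ are independent Rademacher variables and each basis vector $e_i$ of $\mathbb R^d$ is used $\lambda$ times. Let $\mathscr F$ consist of the linear forms with coefficients $\pm1$. Then $b=1$, $\sigma^2=d\lambda$, and $m=\mathbb EZ$ lies between $d\sqrt{\lambda/3}$ and $d\sqrt\lambda$. Hence $d/3\le m^2/\sigma^2\le d$. For $0\le r\le m$,

$$\mathbb P(Z\le r)\ge\mathbb P\big(|\varepsilon_1+\dots+\varepsilon_\lambda|\le r/d\big)^d\ge\Big(c\,\frac{r+d}m\Big)^d.$$

The absolute values cannot be dropped from the theorem. The one-sided supremum over coefficients in $\{0,1\}$ has mean $m/2$, but it vanishes with probability at least $2^{-d}$ for every $\lambda$.

## 3 Under a square integrable envelope

### 3.1 Two-sided estimates

Assume that $\mathbb E\Phi^2(X_k)<\infty$ for all $k$ and that $\sigma>0$. We measure distances by the seminorm $\sigma(f):=(\operatorname{Var}S(f))^{1/2}$. For $\delta>0$ and $h\ge1$, define the modulus of continuity and the entropy number

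$$\omega(\delta):=\mathbb E\sup\{S(f):f\in\mathscr C,\ \sigma(f)\le\delta\},$$

$$\delta_h:=\sup\{\delta>0:\mathscr C\text{ has a }\delta\text{-separated subset with at least }e^h\text{ elements}\}.$$

Note that $0<\delta_h\le2\sigma$. The next theorem identifies

$$r_h:=\omega(\delta_h)+\delta_h\sqrt h$$

as the radius at which $\log(1/\mathcal L)$ is of order $h$.

**Theorem 3.1.** *For any $h\ge1$,*

$$\mathcal L(Cr_h)\ge e^{-Ch}. \tag{a}$$

*Assume moreover that*

$$\sum_{k=1}^n\mathbb E\Big[\Phi^2(X_k)\mathbf 1_{\Phi(X_k)>\delta_h/(4\sqrt h)}\Big]\le\frac{\delta_h^2}{100}. \tag{3.1}$$

*Then*

$$\mathbb P(Z\le cr_h)\le\mathcal L(cr_h)\le e^{-ch}. \tag{b}$$

*If (3.1) holds, the $X_k$ are identically distributed, and $(f(X_1))_{f\in\mathscr F}$ has the same law as its negative, then*

$$\mathbb P(Z\le Cr_h)\ge e^{-Ch}. \tag{c}$$

**Remark 3.2.** No regularity of the entropy is assumed, and the class need not be Donsker. In the i.i.d. case $\delta_h/\sqrt n$ does not depend on $n$, so (3.1) holds for each $h$ once $n$ is large. If $\Phi\le b$, it holds whenever $\delta_h\ge4b\sqrt h$.

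Some such condition is necessary. For a single sum of $n$ Rademacher variables, with $n$ large, (3.1) holds for $h\le\frac13\log n$. On the other hand, (b) fails for $h\ge C\log n$, because $\mathcal L(0)\ge c/\sqrt n$.

We do not know whether (c) holds in general without symmetry. The next result removes that assumption for a standard family of classes.

### 3.2 Application to classes with polynomial entropy

Let the $X_k$ have a common law $P$, and assume that $|f|\le1$ and $Pf=0$ for all $f\in\mathscr F$. Let $0<p<2$ and $A\ge1$. We make two assumptions.

- **(H1)** For all $\eta\in(0,1]$ and all finitely supported probabilities $Q$, the set $\mathscr C$ is covered by at most $\exp(A\eta^{-p})$ balls of radius $\eta$ in $\mathbb L^2(Q)$.
- **(H2)** For all $\eta\in(0,1/A]$, the set $\mathscr C$ has an $\eta$-separated subset in $\mathbb L^2(P)$ with at least $\exp(\eta^{-p}/A)$ elements.

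**Theorem 3.3.** *Under these assumptions there is $K=K(A,p)$ such that, whenever $Kn^{-(2-p)/(4+2p)}\le\varepsilon\le1/K$,*

$$\exp\big(-K\varepsilon^{-2p/(2-p)}\big)\le\mathbb P(Z\le\varepsilon\sqrt n)\le\exp\big(-K^{-1}\varepsilon^{-2p/(2-p)}\big).$$

This is the Gaussian rate of [12, 14]. Here it holds at finite $n$, down to probabilities whose logarithm is of order $-n^{p/(2+p)}$. For example, after centering and rescaling, it applies to Hölder balls of smoothness $s>D/2$ on $[0,1]^D$ under the uniform law, with $p=D/s$.

## 4 Suprema of randomized empirical processes

The term $db$ in Theorem 2.4 accounts for lattice effects. It disappears when the summands carry sufficiently spread out multipliers.

Fix $x_1,\dots,x_n\in\mathcal X$ and a countable class $\mathscr G$. For random points independent of the multipliers, as in [16, Section 5], what follows applies conditionally. With $\varepsilon_k$ independent Rademacher variables, set

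$$m:=\mathbb E\sup_{g\in\mathscr G}\Big|\sum_{k=1}^n\varepsilon_kg(x_k)\Big|,\qquad\sigma^2:=\sup_{g\in\mathscr G}\sum_{k=1}^ng(x_k)^2,\qquad d:=\frac{m^2}{\sigma^2}.$$

We assume that $0<\sigma<\infty$.

**Theorem 4.1.** *Let $t,q>0$. Let $Y_1,\dots,Y_n$ be independent real random variables such that $\mathbb P(|Y_k-y|\le t)\le q$ for all $k$ and $y$. For any $a:\mathscr G\to\mathbb R$,*

$$\mathbb P\Big(\sup_{g\in\mathscr G}\Big|\sum_{k=1}^nY_kg(x_k)-a(g)\Big|\le tm\Big)\le(Cq)^{cd}.$$

*In particular, if the $Y_k$ have densities bounded by $1$, this probability is at most $(Ct)^{cd}$ for every $t>0$.*

**Remark 4.2.** When the supremum is the Euclidean norm of a linear image of $Y$, the number $d$ is comparable to the stable rank of the linear map. We then recover the inequality of [20], except for the value of the constant in the exponent, which is nearly optimal there.

## 5 Proofs

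The proof of Theorem 2.1 combines two classical ideas. One is the Cauchy–Schwarz argument behind the large sieve (see Montgomery [18]). The other is the logarithmic integral of a function of exponential type (see Koosis [11]), which we use as follows.

**Lemma 5.1.** *If $|W|\le r$ almost surely and $F(\xi):=\mathbb Ee^{i\xi W}$, then*

$$2\int_{1/2}^1\log|F(\xi)|\,d\xi\ge-2\pi r.$$

*Proof.* Replacing $W$ by $-W$ does not change $|F|$, so we may assume that $\mathbb EW\le0$. The entire function $G(z):=\mathbb Ee^{iz(W+r)}$ is bounded by $1$ on the upper half-plane, and $G(i)\ge e^{-r}$ by Jensen's inequality. The Poisson–Jensen inequality gives

$$-r\le\log|G(i)|\le\int_{\mathbb R}\frac{\log|F(\xi)|}{\pi(1+\xi^2)}\,d\xi\le\frac1\pi\int_{1/2}^1\log|F(\xi)|\,d\xi.$$

The last step uses that $\log|F|$ is even and nonpositive. □

### 5.1 Proofs of Section 2

*Proof of Theorem 2.1.* By scaling, take $t=1$. Let $E$ be the event in the statement, and assume that $\mathbb P(E)>0$. Put $F_j(\xi):=\mathbb E[e^{i\xi(W_j-a_j)}\mid E]$.

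For fixed $\xi$, choose complex numbers $\theta_j$ of modulus one such that $\theta_j\mathbb E[\mathbf 1_Ee^{i\xi W_j}]=\mathbb P(E)|F_j(\xi)|$. The Cauchy–Schwarz inequality, applied to $\mathbf 1_E$ and $N^{-1}\sum_j\theta_je^{i\xi W_j}$, yields

$$\mathbb P(E)\Big(\frac1N\sum_j|F_j(\xi)|\Big)^2\le\frac1{N^2}\sum_{j,l}\big|\mathbb Ee^{i\xi(W_j-W_l)}\big|.$$

Average over $\xi\in[1/2,1]$. By Jensen's inequality and Lemma 5.1, applied conditionally on $E$, the average of the squared factor is at least

$$\exp\Big(\frac2N\sum_j2\int_{1/2}^1\log|F_j(\xi)|\,d\xi\Big)\ge e^{-4\pi r}.\qquad\square$$

*Proof of Corollary 2.2.* Let $t:=\pi/(2u)$ and $\xi\in[t/2,t]$. Consider a real random variable $W$ with $\kappa:=\mathbb P(|W|\le u)>0$. Let $\psi$ and $v$ be the characteristic function and the variance of $W$ given $|W|\le u$. Let $W',W''$ be independent with this conditional law. Since $1-\cos x\ge2x^2/\pi^2$ for $|x|\le\pi$,

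$$1-|\psi(\xi)|^2=\mathbb E[1-\cos\xi(W'-W'')]\ge\frac{4\xi^2v}{\pi^2}\ge\frac v{4u^2}.$$

Hence

$$|\mathbb Ee^{i\xi W}|\le1-\kappa(1-|\psi(\xi)|)\le\exp\big(-\kappa v/(8u^2)\big).$$

Moreover $\kappa v=\min_y\mathbb E[(W-y)^2\mathbf 1_{|W|\le u}]$. By independence, the characteristic function of $\sum_kf(X_k)$ at $\xi$ has modulus at most $\exp(-v_u(f)/(8u^2))$.

It remains to apply Theorem 2.1 to $W_j:=\sum_kf_j(X_k)$, using (1.2) and $2\pi^2\le20$. □

For the truncated process, we write

$$s(f):=(\operatorname{Var}S_b(f))^{1/2},\qquad\mathscr C_b(\delta):=\{f\in\mathscr C:s(f)\le\delta\},\qquad\omega_b(\delta):=\mathbb E\sup_{f\in\mathscr C_b(\delta)}S_b(f).$$

**Lemma 5.2.** *Let $h>0$ and $\delta\ge b\sqrt h$. Assume that one of the following holds:*

*(i) $\omega_b(\delta)\ge\delta\sqrt h$;*

*(ii) $\mathscr C$ has a $\delta$-separated subset for $s$ with at least $e^h$ elements.*

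*Then*

$$\mathcal L\big(\max(\omega_b(\delta),\delta\sqrt h)/2560\big)\le e^{-h/256}.$$

*Proof.* Assume (i). If $X_k\notin B$, put $X_k':=X_k$. Otherwise draw $X_k'$ independently from the law of $X_k$ given $X_k\in B$. Condition on the set of indices $k$ with $X_k\notin B$ and on the values of these $X_k$. The samples $X$ and $X'$ are then independent and have the same law. By Jensen's inequality and (1.2),

$$\mathcal L(r)^2\le\mathbb P(D\le2r),\qquad\text{where }D:=\sup_{f\in\mathscr C_b(\delta)}\sum_k\big(f(X_k)-f(X_k')\big).$$

The summands are independent, centered and bounded by $2b$. Each sum has variance $2s(f)^2\le2\delta^2$, and its conditional expectation given $X$ is $S_b(f)$. In particular $M:=\mathbb ED\ge\omega_b(\delta)$.

For a countable supremum of sums of independent centered terms bounded by $\beta$, with variances at most $V$, Klein and Rio [10, Theorem 1.2(c)] give

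$$\mathbb P(D\le M-x)\le\exp\Big(-\frac{x^2}{2V+4\beta M+2\beta x}\Big).$$

Take $x=M/2$. Both $\delta^2$ and $bM$ are at most $M^2/h$, so

$$\mathcal L(\omega_b(\delta)/4)\le\exp\Big(-\frac{M^2}{32\delta^2+80bM}\Big)\le e^{-h/112}.$$

Assume now that (i) fails, so that (ii) holds with some finite cardinality $N\ge\max(2,e^h)$. Put $u:=2\delta/\sqrt h\ge2b$. For $f,g\in\mathscr C$ we have $B\subset\{|f-g|\le u\}$, whence $v_u(f-g)\ge s(f-g)^2$. With $x:=h/32$, the bracket in Corollary 2.2 is at most

$$\min\big((1+e^{-x})/2,\ 2e^{-x}\big)\le e^{-x/4}.$$

Here one uses the first term for $x\le2$ and the second for $x\ge2$. For $r=\delta\sqrt h/2560$ we have $20r/u=h/256$, and the lemma follows. □

*Proof of Theorem 2.4.* Write $m:=m_b$ and $C_0:=2\cdot10^7$. We may assume that $m\ge C_0(r+db)$. Let $J\ge1$ be the largest integer such that $C_0^J(r+db)\le m$. Put

$$h:=Jd/20,\qquad\rho_j:=8^{-j}m/\sqrt d.$$

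Then $\mathscr C_b(\rho_0)=\mathscr C$ and $\omega_b(\rho_0)=m$. We show that (i) or (ii) of Lemma 5.2 holds for some $\delta\ge1088^{-J}\rho_0$.

*Case 1: $\mathscr C_b(\rho_J)$ has a $\rho_J/4$-separated subset $T$ with at least $e^{d/20}$ elements.* The functions $\sum_{i=1}^J17^{-i}g_i$, with $g_i\in T$, belong to $\mathscr C$. If two sequences $(g_i)$ first differ at index $i$, the distance between the corresponding functions is at least

$$17^{-i}\rho_J\Big(\frac14-\frac2{16}\Big)\ge17^{-J}\rho_J/8.$$

Hence (ii) holds with $\delta:=17^{-J}\rho_J/8\ge1088^{-J}\rho_0$.

*Case 2: there is no such subset.* Let $0\le j<J$. Multiplication by $\rho_J/\rho_j$ shows that every $\rho_j/4$-separated subset of $\mathscr C_b(\rho_j)$ has fewer than $e^{d/20}$ elements. Let $T_j$ be a maximal one. For each $f\in\mathscr C_b(\rho_j)$ there is $g\in T_j$ such that $(f-g)/2\in\mathscr C_b(\rho_{j+1})$.

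The summands of $S_b(g)$ are bounded by $2b$. Bernstein's maximal inequality [3, Corollary 2.6] gives

$$\mathbb E\max_{g\in T_j}S_b(g)\le\rho_j\sqrt{2\log|T_j|}+\tfrac23b\log|T_j|.$$

Consequently,

$$\omega_b(\rho_j)\le\rho_j\sqrt{d/10}+bd/30+2\omega_b(\rho_{j+1}).$$

Iterating, and using $2^Jbd\le m$, we obtain

$$m\le\frac{4m}{3\sqrt{10}}+\frac m{30}+2^J\omega_b(\rho_J)\le\frac m2+2^J\omega_b(\rho_J).$$

Thus $\omega_b(\rho_J)\ge4^J\rho_J\sqrt d/2\ge\rho_J\sqrt h$, and (i) holds with $\delta:=\rho_J$.

In both cases, the choice of $J$ gives

$$\frac\delta{\sqrt h}\ge\frac{(C_0/1088)^J}{\sqrt J}\,b\ge b,\qquad\delta\sqrt h\ge\frac{(C_0/1088)^J}{\sqrt{20}}\,r\ge2560\,r.$$

Lemma 5.2 yields $\mathcal L(r)\le e^{-Jd/5120}$. Since $C_0^{-J}\le C_0(r+db)/m$, the theorem follows. □

### 5.2 Proofs of Section 3

Let $B_1$, $B_2$ and $B_\infty$ be the usual unit balls of $\mathbb R^M$. Let $\Gamma$ be a covariance matrix and $\mathcal E:=\Gamma^{1/2}B_2$. The polar of the compact convex set $\operatorname{conv}(B_\infty\cup\delta^{-1}\mathcal E)$ is $\{z\in B_1:\langle z,\Gamma z\rangle\le\delta^2\}$. By the bipolar theorem, for $w>0$,

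$$\sup\{\langle z,y\rangle:z\in B_1,\ \langle z,\Gamma z\rangle\le\delta^2\}\le w\quad\Longrightarrow\quad y\in wB_\infty+\frac w\delta\,\mathcal E. \tag{5.1}$$

*Proof of Theorem 3.1 (a).* We use a covering argument in the manner of [12], together with the duality theorem of Artstein, Milman and Szarek [1]. That theorem provides universal constants $\alpha,\beta$ with the following property. If a symmetric convex body $K$ in a Euclidean space is covered by $N$ unit balls, then the unit ball is covered by at most $N^\beta$ translates of $\alpha K^\circ$.

Fix $f_1,\dots,f_M\in\mathscr F$, not all of zero variance. Let $\Gamma$ be the covariance matrix of $\mathbf S:=(S(f_i))_{i\le M}$. Put $\delta:=2\delta_h$ and $w:=4r_h$. By convexity, $\omega(\delta)\le2\omega(\delta_h)\le w/2$. Markov's inequality and (5.1) give

$$\mathbb P\Big(\mathbf S\in wB_\infty+\frac w\delta\,\mathcal E\Big)\ge\frac12.$$

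In the range of $\Gamma$, consider the body $K:=\delta^{-1}\Gamma^{1/2}B_1$. Since $\delta>\delta_h$, a maximal $1$-separated subset of $K$ has fewer than $e^h$ elements. So $K$ is covered by fewer than $e^h$ unit balls. Moreover $\Gamma^{1/2}K^\circ\subset\delta B_\infty$. By duality, $\mathcal E$ is covered by at most $e^{\beta h}$ translates of $\alpha\delta B_\infty$. Hence there is $a^M\in\mathbb R^M$ such that

$$\mathbb P\big(\|\mathbf S-a^M\|_\infty\le(1+\alpha)w\big)\ge e^{-\beta h}/2.$$

If $\mathscr F$ is infinite, enumerate it and let $M\to\infty$. The last inequality forces each coordinate $a_i^M$ to stay bounded. Pass to a subsequence along which every coordinate converges. The upper limit of the corresponding events has probability at least $e^{-\beta h}/2$. On it, $S$ is uniformly within $(1+\alpha)w$ of the limiting centering. □

*Proof of Theorem 3.1 (b).* Write $\delta:=\delta_h$ and $b:=\delta/(4\sqrt h)$. Let $\Lambda$ be the left-hand side of (3.1). We have

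$$S(f)=S_b(f)+\sum_k\big(R_k(f)-\mathbb ER_k(f)\big),\qquad R_k(f):=\big(f(X_k)-\mu_k(f)\big)\mathbf 1_{B^c}(X_k).$$

The two terms of this decomposition are uncorrelated, so $s(f)\le\sigma(f)$. For $f\in\mathscr C$ we also have $|R_k(f)|\le2\Phi(X_k)\mathbf 1_{B^c}(X_k)$. Therefore

$$s(f-g)^2\ge\sigma(f-g)^2-16\Lambda\quad\text{for }f,g\in\mathscr C.$$

By definition of $\delta_h$, some subset of $\mathscr C$ with at least $e^h$ elements is $\delta/2$-separated for $\sigma(\cdot)$. By (3.1), it is $\delta/4$-separated for $s$. Thus Lemma 5.2 applies at distance $\delta/4=b\sqrt h$. Furthermore,

$$\omega(\delta)\le\omega_b(\delta)+4\Lambda/b\le4\omega_b(\delta/4)+0.16\,\delta\sqrt h.$$

Hence $r_h\le9\max(\omega_b(\delta/4),\delta\sqrt h/4)$, which proves (b). □

*Proof of Theorem 3.1 (c).* Let $n':=\lfloor n/2\rfloor$. Condition on the last $n-n'$ variables in the proof of (a). This gives a centering $a$ such that the sum over the first $n'$ variables is uniformly within $Cr_h$ of $a$ with probability at least $e^{-Ch}$. By symmetry, the sum over the next $n'$ variables is within $Cr_h$ of $-a$ with the same probability.

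If $n$ is odd, (3.1) shows that $\Phi(X_n)\le\delta_h\le r_h$ with probability at least $0.99$. These events are independent, and (c) follows. □

*Proof of Theorem 3.3.* Here $K$, $K_1$ and $K_2$ depend only on $A$ and $p$. Let $\eta\le1/A$ satisfy $n\eta^{2+p}\ge8$. Put $h:=\eta^{-p}$ and $r:=\sqrt n\,\eta^{1-p/2}$, so that $1\le h\le r$. After a change of variable, it suffices to prove that

$$\mathbb P(Z\le r/K)\le e^{-h/K},\qquad\mathbb P(Z\le Kr)\ge e^{-Kh}.$$

The first inequality follows from (H2) and Lemma 5.2, with $b=1$, $\delta=\eta\sqrt n$ and $h/A$ in place of $h$.

For the second, we may assume by monotone convergence that $\mathscr F=\{f_1,\dots,f_M\}$. Write $\mathbf f:=(f_1,\dots,f_M)$ and $\Gamma:=(P(f_if_l))_{i,l}$. Let $\|y\|_\delta$ denote the supremum in (5.1). Note that

$$\mathcal E=\{P(g\mathbf f):g\in\operatorname{span}\mathscr F,\ Pg^2\le1\}.$$

We draw the sample in blocks, tilting the law of each block so as to cancel part of the fluctuation of the preceding one.

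*The blocks.* Put $\theta:=p/(2+p)$ and $\rho_j:=2^{j/(2+p)}\eta$. Let $J\geq0$ be the first index with $\rho_J\ge1$. Set $n_j:=\lfloor2^{-j-1}n\rfloor$ for $1\le j\le J$, and $n_0:=n-\sum_{j=1}^Jn_j$. Since $2^J\le2\eta^{-2-p}$, we have

$$2^{-j-2}n\le n_j\le2^{-j}n,\qquad n_j\rho_j^{2+p}\ge1\qquad(0\le j\le J).$$

Suppose that block $j$ consists of $n_j$ independent variables with a law $Q_j\le2P$. Let $y_j$ be the sum of $\mathbf f(X_k)-Q_j\mathbf f$ over this block.

We use the local maximal inequality of van der Vaart and Wellner [23, Theorem 2.1]. For $\ell$ i.i.d. variables and a class bounded by $1$, with second moments below $\rho^2$, it bounds the expected supremum of the centered sums by $C(\sqrt\ell\,I+I^2/\rho^2)$. Here $I$ is the uniform entropy integral up to $\rho$. (For $\rho\geq1$ this is the usual uniform entropy bound.) Applying it with $\rho=2\rho_j$ and using (H1), we get

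$$\mathbb E\|y_j\|_{\rho_j}\le K\big(\sqrt{n_j}\,\rho_j^{1-p/2}+\rho_j^{-p}\big)\le K_12^{-j\theta}r. \tag{5.2}$$

Put $w_j:=K_22^{-3j\theta/4}r$, where $K_2:=2K_1\sum_{j\ge0}2^{-j\theta/4}$. Call block $j$ *good* if $\|y_j\|_{\rho_j}\le w_j$. For $j<J$, put

$$H_j:=\frac{w_j^2}{\rho_j^2n_{j+1}}\le8K_2^2\,2^{-j\theta/2}h.$$

*The tilted law.* Let $Q_0:=P$. If block $j<J$ is not good, let $Q_{j+1}:=P$. If it is good, (5.1) gives $g_j\in\operatorname{span}\mathscr F$ such that

$$\|y_j-P(g_j\mathbf f)\|_\infty\le w_j,\qquad Pg_j^2\le w_j^2/\rho_j^2.$$

We take the solution of least $\mathbb L^2(P)$-norm, which is a measurable choice. Set

$$\gamma:=g_j/n_{j+1},\qquad\gamma_0:=\gamma\mathbf 1_{|\gamma|\le1/2},\qquad Q_{j+1}:=(1-\gamma_0+P\gamma_0)\,P.$$

Then $Q_{j+1}$ is a probability and $Q_{j+1}\le2P$. Since $P\mathbf f=0$ and $\|\mathbf f\|_\infty\le1$,

$$\|P(g_j\mathbf f)+n_{j+1}Q_{j+1}\mathbf f\|_\infty\le n_{j+1}P|\gamma-\gamma_0|\le2n_{j+1}P\gamma^2\le2H_j.$$

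The relative entropy of $Q_{j+1}$ with respect to $P$ is at most its $\chi^2$-divergence, hence at most $P\gamma^2\le H_j/n_{j+1}$. Let $\mathbb Q$ be the resulting law of the whole sample. By the chain rule, its relative entropy $H$ with respect to $P^{\otimes n}$ satisfies $H\le\sum_jH_j\le Kh$.

*Conclusion.* Apply (5.2) conditionally on the earlier blocks, and then Markov's inequality. The event $E$ that all blocks are good satisfies $\mathbb Q(E)\ge1/2$. On $E$,

$$\sum_{k=1}^n\mathbf f(X_k)=y_J+\sum_{j<J}\big(y_j-P(g_j\mathbf f)\big)+\sum_{j<J}\big(P(g_j\mathbf f)+n_{j+1}Q_{j+1}\mathbf f\big).$$

Since $\rho_J\ge1$, we have $\|y_J\|_\infty=\|y_J\|_{\rho_J}$. Thus $Z\le\sum_jw_j+2\sum_jH_j\le Kr$ on $E$. The entropy inequality $\mathbb Q(E)\log(1/\mathbb P(E))\le H+\log2$ now gives $\mathbb P(E)\ge e^{-Kh}$. □

### 5.3 Proof of Section 4

*Proof of Theorem 4.1.* Define the seminorm $\|y\|:=\sup_{g\in\mathscr G}|\sum_ky_kg(x_k)|$ on $\mathbb R^n$. It is $\sigma$-Lipschitz, and $d\ge1/3$ by Khintchine's inequality. Let $U$ be uniform on $[-1,1]^n$ and independent of $Y$. Put $G(r):=\mathbb P(\|U\|\le r)$. By the contraction principle, $\mathbb E\|U\|\le m$.

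We use two known facts. First, if $W$ has independent coordinates with densities bounded by $1/2$, then

$$\mathbb P(\|W\|\le r)\le G(r). \tag{5.3}$$

Indeed, by the rearrangement inequality of [4], the probability does not decrease when each density is replaced by its symmetric decreasing rearrangement. Each coordinate is then less peaked than $U_1$, and Kanter's theorem [8] transfers this comparison to the product.

Second, by Talagrand's inequality [22], a convex $L$-Lipschitz function $F$ of independent variables in $[-1,1]$ satisfies

$$\mathbb P(F\le\mathbb EF-x)\le Ce^{-cx^2/L^2}\quad\text{for }x\ge0. \tag{5.4}$$

*Step 1: reduction to the cube.* By scaling, take $t=1$. The set of vectors $y$ realizing the event of the theorem is contained in $\{y:\|y-y_0\|\le2m\}$ for some $y_0$. Since $\mathbb P(\|U\|\le2m)\ge1/2$, the probability of this event is at most

$$2\,\mathbb P(\|Y+U-y_0\|\le4m)\le2\,G(4qm).$$

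Here we applied (5.3) to $q(Y+U-y_0)$, whose coordinates have densities bounded by $1/2$. As $d\ge1/3$, it suffices to prove that

$$G(\varepsilon m)\le(C\varepsilon)^{cd}\quad\text{for all }\varepsilon>0. \tag{5.5}$$

*Step 2: comparison of two radii.* Fix $\theta\in(0,1]$. Let $V$ be an independent copy of $U$, and set

$$U':=U+\theta V,\qquad I:=\{k:|U_k'|\le1\},\qquad m_I:=\mathbb E_\varepsilon\|(\varepsilon_k\mathbf 1_{k\in I})_k\|.$$

Given $U$, each index belongs to $I$ with probability at least $1/2$. Jensen's inequality and the contraction principle give $\mathbb E[m_I\mid U]\ge m/2$ and $m_I\le m$. Hence $\mathbb P(m_I\ge m/4\mid U)\ge1/3$. Also $\mathbb P(\|V\|>6m)\le1/6$. Therefore the event

$$E:=\{m_I\ge m/4,\ \|U'\|\le7\theta m\},$$

which depends only on $U'$, satisfies

$$\mathbb P\big(\{\|U\|\le\theta m/32\}\cap E\big)\ge G(\theta m/32)/6. \tag{5.6}$$

Now condition on $U'$. The $U_k$ are independent and uniform on the intervals $[-1,1]\cap[U_k'-\theta,U_k'+\theta]$. The half-lengths $\ell_k$ of these intervals are at most $\theta$, and at least $\theta/2$ for $k\in I$. So $U$ is conditionally distributed as $z+(\ell_kV_k')_k$, where $z$ is fixed and $V'$ is uniform on the cube.

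On $E$, symmetry, Jensen's inequality and the contraction principle give

$$\mathbb E\big[\|U\|\mid U'\big]\ge\mathbb E_{V'}\|(\ell_kV_k')_k\|\ge\theta m_I/4\ge\theta m/16.$$

The function $v\mapsto\|z+(\ell_kv_k)_k\|$ is convex and $\theta\sigma$-Lipschitz. By (5.4), the left-hand side of (5.6) is at most $Ce^{-cd}\,\mathbb P(E)$. By (5.3), $\mathbb P(E)\le G(7\theta m)$. We have proved that

$$G(r)\le Ce^{-cd}\,G(224r)\quad\text{for }0<r\le m/32. \tag{5.7}$$

*Step 3: conclusion.* If $d$ exceeds a suitable universal constant $d_0$, the factor in (5.7) is at most $e^{-cd/2}$. Iteration then gives (5.5).

If $d\le d_0$, choose $g$ such that $\sum_kg(x_k)^2\ge\sigma^2/4$. The variable $\sum_kU_kg(x_k)$ is log-concave with variance at least $\sigma^2/12$, so its density is at most $C/\sigma$. Hence $G(\varepsilon m)\le C\sqrt{d_0}\,\varepsilon$, which implies (5.5) in this case too. □
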